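# Collaborative Prediction: Finding Datasets to Join Is as Hard as Comparing All Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

Pooling the right datasets lowers prediction error, and the plain way to find them is to test every pair. Many methods try to avoid this cost through dataset embeddings, gradient statistics or adaptive search. We prove that under covariate shift there is essentially no such shortcut in the worst case. For $K$ linear regression datasets in dimension $p$, deciding whether any two should be joined requires reading $\Omega(K\min\{K,p\}\,p^{1-\epsilon})$ bits from them, for every randomized procedure and any number of adaptive rounds. Up to $p^\epsilon$ and a logarithm, this equals the cheaper of comparing all pairs and collecting all covariance matrices. Under any nonzero shift, $\epsilon$ is arbitrarily small for a sufficiently small constant decision margin. For a fixed margin, $\epsilon=O(\kappa^{-1/2})$ when covariances may differ by a factor $\kappa$. The same lower bound holds for approximating the best partition within any given constant factor, once $\kappa$ is a large enough constant.

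## 1 INTRODUCTION

Predictive models are increasingly trained on data from many sources, such as stores, hospitals or devices. Often the trained part is a linear layer on top of a fixed representation. Joining two sources reduces variance but may add bias, so one must first find out which sources belong together. With many sources, this search can cost more than the training itself.

Kim et al. (2025) call this problem collaborative prediction. They derive an exact criterion for joining two regression datasets, and they handle $K$ datasets by a greedy algorithm that compares pairs. They attribute its quadratic cost to the lack of a universal feature space for datasets, and they leave cheaper clustering strategies open.

The same obstacle motivates task embeddings (Achille et al., 2019), gradient-based task grouping (Fifty et al., 2021) and clustered federated learning (Sattler et al., 2019). The underlying question is whether a procedure can learn enough about each dataset without confronting it with every other one. Ruling out fixed embeddings would not settle it, because a procedure could learn its features from the collection, prune candidates adaptively, or test many pairs with one message. Earlier work is reviewed in Appendix A.

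**Table 1:** Bits read from the datasets to decide whether some pair should be joined. Constants and logarithms are omitted.

| Setting | Method | Bits |
|---|---|---|
| No covariate shift | Random projection | $K$ |
| Covariate shift | Compare all pairs | $K^2p$ |
| Covariate shift | Collect all covariance matrices | $Kp^2$ |
| Covariate shift | **Any method (Theorem 1)** | at least $\min\{K^2p,\,Kp^2\}\,p^{-\epsilon}$ |

We answer the question in a model that permits all of these strategies. There are three contributions.

- We prove the nearly tight lower bound in Table 1. It holds with unlimited interaction and unlimited computation, even if each source knows its own distribution exactly.
- We show that the bound also governs the total loss. A procedure that reads fewer bits gains almost nothing over keeping all datasets separate, on instances where the best partition reduces the excess loss by an arbitrarily large constant factor.
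- We develop a method for adding up the costs of $K^2$ comparisons that share only $K$ inputs. Its main step is a contraction inequality for Lipschitz functions under products of partly revealed rotations.

## 2 The Cost of Collaborative Prediction

Consider first an easy case. If all covariates are $N(0,I_p)$, the decision to join datasets $k$ and $l$ depends on their coefficients only through $\|\beta_k-\beta_l\|$. A shared random projection of the fitted coefficients to $O(\log K)$ dimensions then serves as a feature space.

With different covariances $\Sigma_k$, the relevant quantity becomes
$$(\beta_k-\beta_l)^\top(\Sigma_k^{-1}+\Sigma_l^{-1})^{-1}(\beta_k-\beta_l).\tag{1}$$
Every pair now has its own geometry. One pair can still evaluate (1) by exchanging a few vectors in $\mathbb R^p$. We ask how much of this work can be shared between pairs.

### 2.1 Formulation

**Assumption 1.** The datasets $D_1,\dots,D_K$ are independent. Each $D_k$ consists of $n$ independent samples with $x\sim N(0,\Sigma_k)$ and $y=x^\top\beta_k+\varepsilon$, where $\varepsilon\sim N(0,1)$ is independent of $x$. Moreover, $I_p\preceq\Sigma_k\preceq\kappa I_p$ and $\|\beta_k\|\le n$.

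The bound on $\|\beta_k\|$ only controls bit lengths. This is a special case of the model of Kim et al. (2025), so our lower bounds apply to their model as well.

For a group $G\subseteq[K]$, let $\hat\beta_G$ be the least squares estimator on the joined data. Write $\|v\|_\Sigma^2=v^\top\Sigma v$. The excess population loss of the group, and of a partition $S$, is
$$\mathcal E(G)=\sum_{k\in G}\|\hat\beta_G-\beta_k\|_{\Sigma_k}^2,\qquad \mathcal E(S)=\sum_{G\in S}\mathcal E(G).$$
The objective of Kim et al. is $\mathcal E(S)$ plus the irreducible noise $K$.

A *protocol* has a public board and shared randomness. At each step, these determine which dataset speaks next. That dataset posts one bit, which may be any measurable function of its data, the board and the randomness. The output is a function of the final board and the randomness. The *cost* is the maximum total number of bits posted. Reading the board and all computation are free.

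### 2.2 Finding a Pair to Join

#### 2.2.1 Criterion for Joining

Define the variance of one model and the *mismatch* of a group by
$$\lambda=\frac pn,\qquad V(G)=\min_w\sum_{k\in G}\|w-\beta_k\|_{\Sigma_k}^2 .$$
For a pair, $V(G)$ equals (1). Let $\hat\Sigma_k$ and $\hat\beta_k$ be the sample second-moment matrix and the least squares estimator of $D_k$. Define
$$Q(G)=\min_w\sum_{k\in G}\|w-\hat\beta_k\|^2_{\hat\Sigma_k}.\tag{2}$$

**Lemma 1.** *For every $\eta\in(0,1)$ there is $c>0$ such that the following holds when $n\ge p/c$ and $2\le K\le e^{cp}$. Fix a family of at most $K^2$ groups. With probability at least $1-\eta$:*

- *$(1-\eta)\Sigma_k\preceq\hat\Sigma_k\preceq(1+\eta)\Sigma_k$ for every $k$;*
- *$\mathcal E(G)=(1\pm\eta)(V(G)+\lambda)$ for every $G$ in the family;*
- *$Q(G)=(1\pm\eta)(V(G)+\lambda)$ for every pair $G$.*

Joining a pair thus changes its excess loss from about $2\lambda$ to about $\lambda+V(G)$. It helps when $V(G)<\lambda$, which is the large-sample form of Theorem 1 of Kim et al. (2025).

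Given a margin $\Gamma>1$, call a pair *good* if $V(G)\le\lambda/\Gamma$ and *bad* if $V(G)\ge\Gamma\lambda$. A protocol solves *$\Gamma$-detection* if it answers yes when some pair is good and no when all pairs are bad, in each case with probability at least $2/3$.

#### 2.2.2 Comparing All Pairs

**Algorithm 1: Classifying All Pairs**

*Input:* datasets $D_1,\dots,D_K$ and a margin $\Gamma$.
*Output:* a decision for every pair.

1. Each dataset computes $\hat\Sigma_k$ and $\hat\beta_k$, rounded to multiples of $n^{-3}$.
2. If $K>p$, all of these are posted, and each $Q(G)$ is computed from the board.
3. If $K\le p$, each pair approximates (2) by a constant number of gradient steps, posting its local gradients and final objective values.
4. Recommend joining a pair if its computed value is below $2\lambda$.

**Proposition 1.** *Fix $\kappa\ge1$ and $\Gamma>1$. There is $c>0$ such that, if $n\ge p/c$ and $2\le K\le e^{cp}$, Algorithm 1 classifies all good and bad pairs correctly with probability at least $0.99$. Its cost is $O(K\min\{K,p\}\,p\log n)$.*

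#### 2.2.3 A Nearly Matching Lower Bound

Our main result says that merely detecting a good pair costs almost as much.

**Theorem 1.** *Let $\kappa>1$ and let $j\ge3$ be an integer. There are constants $c>0$ and $\Gamma>1$, depending only on $\kappa$ and $j$, with $\Gamma\ge\sqrt{\kappa-1}/(15j)$, such that the following holds. If $n\ge p$ and $2\le K\le e^{cp}$, every protocol for $\Gamma$-detection under Assumption 1 has cost at least*
$$c\,K\min\{K,p\}\,p^{1-2/j}.$$

For any fixed $\kappa>1$, the exponent $2/j$ can be made arbitrarily small at the price of a small constant margin. For the margin $\Gamma=2$ and large $\kappa$, one can take $j=\lfloor\sqrt{\kappa-1}/30\rfloor$. The gap to Proposition 1 is then $p^{O(1/\sqrt\kappa)}\log n$.

**Corollary 1.** *In the setting of Theorem 1:*

1. *If $\Gamma$-detection can be solved from one embedding per dataset, each computed from that dataset and shared randomness, the embeddings need $c\min\{K,p\}p^{1-2/j}$ bits on average. The same holds for embeddings learned over many rounds, counting all bits that a dataset releases.*
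2. *Suppose an adaptive algorithm solves $\Gamma$-detection by queries that each address one dataset and return $O(p\log n)$ bits. Then it makes $\Omega(K\min\{K,p\}\,p^{-2/j}/\log n)$ queries.*

Both parts hold because these procedures are protocols. The second covers losses, gradients, Hessian-vector products and locally trained models, reported to $O(\log n)$ bits per number. For $K=p$ and $n$ polynomial in $p$, it gives $\Omega(K^{2-2/j}/\log K)$ queries.

### 2.3 Extension to Partitions

Missing one good pair barely changes the total loss. The next theorem shows that an inexpensive protocol can miss nearly all the benefit of collaboration. By Lemma 1, keeping all datasets separate has excess loss about $K\lambda$.

**Theorem 2.** *Let $h\ge2$ and $j\ge3$ be integers, $\kappa\ge250h^4j^2$ and $\theta\in(0,1)$. There is $c>0$ such that the following holds when $n\ge p/c$, $h$ divides $K$, and $1/c\le K\le e^{cp}$. For every protocol of cost at most $cK\min\{K,p\}p^{1-2/j}$ that outputs a partition $\hat S$, there is an instance satisfying Assumption 1 on which, with probability at least $1-\theta$,*
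$$\mathcal E(\hat S)\ge(1-\theta)K\lambda\qquad\text{and}\qquad\min_S\mathcal E(S)\le\frac{2K\lambda}{h}.$$

### 2.4 Idea of the Proofs

We encode random rotations of $\mathbb R^q$, with $q$ proportional to $p$, in the covariance matrices. Two datasets define unit vectors $u$ and $\bar u$ by applying their rotations alternately. They should be joined when $u\approx\bar u$. Each dataset uses the same rotations with all of its potential partners, so the comparisons are not independent instances and the usual direct-sum argument does not apply.

Given the board, the inputs are still independent. Suppose a dataset has revealed far fewer than $q\min\{K,q\}$ bits. We show that, for most partners, its rotations still scatter every direction. A scattering rotation followed by a rotation of the partner shrinks the Lipschitz constant of any test function by a power of $q$. After $j$ such steps, a noisy copy of $u$ is almost indistinguishable from a noisy uniform vector.

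The construction lets one dataset supply the remaining randomness for $u$ and the other for $\bar u$. Hence the board almost never rules out $u\approx\bar u$. Full proofs are in Appendix B.

## 3 CONCLUSION

Under covariate shift, the cheaper of comparing all pairs and collecting all covariance matrices is nearly optimal. This gives an unconditional basis for the view of Kim et al. (2025) that pairwise comparison cannot be avoided.

The bounds are worst-case and asymptotic, and the constants are not optimized. They count bits read from the datasets, so they do not limit arithmetic done after all data have been centralized. They concern joining decisions and partitions rather than arbitrary predictors. Open questions include the exact power of $p$ for a given $\kappa$, and whether near-optimal partitions cost even more than all pairs when $K<p$.

# Supplementary Material

## A Related Work

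**Grouping datasets and tasks.** Standley et al. (2020) predict the value of a group from pairwise training runs. Cheaper proxies use Fisher information (Achille et al., 2019), gradients (Sattler et al., 2019; Fifty et al., 2021) or a few eigenvectors of each dataset (Ali and Arafa, 2024). Blanchard et al. (2024) analyze pairwise tests for pooling mean estimates. Deng and Qiao (2024) prove that a grouping problem in classification is NP-hard. Our bounds need no complexity assumption. The statistic (2) is, up to scaling, the numerator of the test of Chow (1960).

**Communication in regression.** Arjevani and Shamir (2015) and Dagan et al. (2019) prove $\Omega(p^2)$ bounds for solving one problem in one round or one pass. Andoni et al. (2016) study sketches of quadratic forms, and Montanaro and Shao (2022) give two-way bounds for a single regression. Dagan and Shamir (2018) prove quadratic bounds for finding a correlated pair of coordinates when samples are distributed. None of these bounds multiplies the number of pairs by the cost of one comparison. Our splitting of a chain-shaped quadratic between two parties follows Arjevani and Shamir.

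**Products of rotations.** Such problems originate in separations between quantum and classical communication (Raz, 1999; Klartag and Regev, 2011; C. Wang, 2026; H. Wang et al., 2026). Nearly linear two-party bounds for problems of this kind follow from Bansal and Sinha (2021) and Sherstov et al. (2021). We therefore do not claim the case $K=2$ of Theorem 1 as a new phenomenon. The new content is the factor $K\min\{K,p\}$ under unrestricted interaction.

**Proof techniques.** The rectangle argument in Appendix B.4 is the corruption method (Razborov, 1992). Lemma 8 is a real-valued analogue of strong randomness extraction from block sources (Nisan and Zuckerman, 1996). Lemma 5 is a net argument of the kind used by Hayden et al. (2004).

## B Proofs and Details

Throughout, $P_F$ is the orthogonal projection onto a subspace $F$, matrix norms are operator norms, and $\mathrm{TV}$ is total variation distance.

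### B.1 The Criterion and the Upper Bound

*Proof of Lemma 1.* Put $\eta'=\eta/10$. For small $c$, the first statement holds with $\eta'$ in place of $\eta$, except with probability $2Ke^{-p}$ (Vershynin, 2018, Theorem 4.6.1). Condition on such design matrices $X_k$. Let $\hat V(G)$ be the mismatch computed with $\hat\Sigma_k$ in place of $\Sigma_k$, so that $\hat V(G)=(1\pm\eta')V(G)$.

Let $\mu=(X_k\beta_k)_{k\in G}$, and let $\varepsilon$ be the stacked noise. Let $H_G$ project onto the column space of the stacked design, and let $H$ project onto the direct sum of the individual column spaces. Then $n\hat V(G)=\|(H-H_G)\mu\|^2$, and
$$n\sum_{k\in G}\|\hat\beta_G-\beta_k\|^2_{\hat\Sigma_k}=n\hat V(G)+\|H_G\varepsilon\|^2,\qquad nQ(G)=\|(H-H_G)(\mu+\varepsilon)\|^2 .$$
The projection $H_G$ has rank $p$. For a pair, so does $H-H_G$, and hence
$$nQ(G)=n\hat V(G)+2Z\sqrt{n\hat V(G)}+\chi_p^2$$
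with $Z$ standard normal.

Each chi-square variable above equals $(1\pm\eta')p$, and each $|Z|$ is at most $\eta'\sqrt p$, except with probability $2e^{-\eta'^2p/8}$. A union bound over the groups and pairs finishes the proof. ∎

*Proof of Proposition 1.* Choose $\eta\le0.01$ so small that knowing $V+\lambda$ within a factor $1\pm4\eta$ separates good from bad pairs at the threshold $2\lambda$. Apply Lemma 1 with the family of singletons. On its event, every rounded number has $O(\log n)$ bits, and rounding changes $Q(G)$ by $o(Q(G)+\lambda)$. The protocol aborts if it would exceed the stated cost.

If $K>p$, the cost is $O(Kp^2\log n)$. Suppose $K\le p$ and consider a pair $\{k,l\}$. The objective in (2) has Hessian between $2I_p$ and $8\kappa I_p$. Its value at $\hat\beta_k$ is at most $8\kappa Q(G)$, because $Q(G)\ge\|\hat\beta_k-\hat\beta_l\|^2/4$. Gradient descent from $\hat\beta_k$ with step $1/\lceil8\kappa\rceil$ therefore reaches relative error $\eta$ in $O(\kappa\log(\kappa/\eta))$ steps. In exact rational arithmetic these steps use $O(p\log n)$ bits per pair. ∎

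### B.2 Hard Instances

Fix $h\ge2$, $j\ge3$ and $\kappa>1$, and put $\omega=(\kappa-1)/2$. We repeatedly use the following fact. If $\xi$ is uniform on the unit sphere of an $m$-dimensional subspace and $\dim F\le d$, then
$$\mathbb E\exp\big(m\|P_F\xi\|^2/4\big)\le2^{d/2}.\tag{3}$$
Indeed, a standard Gaussian vector $g$ in that subspace satisfies $\mathbb E\exp(\|P_Fg\|^2/4)\le2^{d/2}$. Write $g=\|g\|\xi$ and apply Jensen's inequality to $\|g\|^2$.

#### B.2.1 Encoding Rotations in Covariances

Datasets are labeled $(t,a)$, with a *type* $t\in[h]$ and an *index* $a\in[N]$. Each index has a public unit vector $x_a\in\mathbb R^q$ and a public matrix $R_a\in O(q)$, chosen below.

For every two types we reserve a *block* of $(8j+1)q$ coordinates, where
$$q=\Big\lfloor \frac{p}{\binom h2(8j+1)}\Big\rfloor .$$
Covariances are block diagonal. Datasets of the two types are *active* in the block. The others have identity covariance and zero coefficients there, as do all datasets on unused coordinates.

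In each block, an active dataset holds $3j$ orthogonal matrices: a *source* $A=(A_i)_{i\le j}$ and a *seed* $B=(B_i,B_i')_{i\le j}$. The block consists of layers in $\mathbb R^q$, arranged in two arms $w_0,\dots,w_{4j}$ and $\bar w_0,\dots,\bar w_{4j}$ that share their last layer $w_{4j}=\bar w_{4j}$. For a dataset of the first type with index $a$, let
$$\begin{aligned}\psi(w)=\|w_0\|^2+\sum_{i=1}^j\Big(&\|w_{4i-2}-R_aw_{4i-3}\|^2+\|w_{4i}-A_iw_{4i-1}\|^2\\&+\|\bar w_{4i-3}-B_i\bar w_{4i-4}\|^2+\|\bar w_{4i-1}-B_i'\bar w_{4i-2}\|^2\Big).\end{aligned}$$
Its covariance is defined by $w^\top\Sigma w=\|w\|^2+\omega\psi(w)$. Its coefficient vector is $x_a$ in layer $w_0$ and zero elsewhere. For the second type, exchange the arms. Every layer occurs in exactly one term of $\psi$, so $I\preceq\Sigma\preceq\kappa I$.

Take one dataset of each active type, with data $(a,A,B)$ and $(\bar a,\bar A,\bar B)$. Define
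$$\begin{aligned}u&=(A_j\bar B_j'R_a\bar B_j)\cdots(A_1\bar B_1'R_a\bar B_1)\,x_a,\\ \bar u&=(\bar A_jB_j'R_{\bar a}B_j)\cdots(\bar A_1B_1'R_{\bar a}B_1)\,x_{\bar a}.\end{aligned}\tag{4}$$
Each vector depends on its owner's source and on the other dataset's seed.

**Lemma 2.** *The mismatch of these two datasets within the block equals $f(\langle u,\bar u\rangle)$, where $f$ is a strictly decreasing affine function depending only on $\kappa$ and $j$. On $[-1,1]$ we have $1\le f\le1+\omega$, and*
$$\frac{\omega\|u-\bar u\|^2}{8j+2}\le f(\langle u,\bar u\rangle)\le\omega\|u-\bar u\|^2+16j .$$
*With $h-2$ inactive datasets added, the mismatch within the block is at most $\omega\|u-\bar u\|^2+16j+(h-2)(8j+1)$.*

*Proof.* Rotate each layer by the product of the later matrices on its arm. List the rotated layers along the resulting path as $z_0,\dots,z_{8j}$. The sum of the two losses becomes
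$$2\|z\|^2-2\langle z_0,u\rangle-2\langle z_{8j},\bar u\rangle+2+\omega\Big(\|z_0-u\|^2+\sum_{i=1}^{8j}\|z_i-z_{i-1}\|^2+\|z_{8j}-\bar u\|^2\Big).$$
Its quadratic part is $M\otimes I_q$, where $M$ is tridiagonal with diagonal entries $2+2\omega$ and off-diagonal entries $-\omega$. The minimum is therefore affine in $\langle u,\bar u\rangle$, with slope
$$-2(1+\omega)^2(M^{-1})_{0,8j}=-2(1+\omega)^2\omega^{8j}/\det M<0 .$$

The two coefficient vectors are orthonormal and both covariances dominate $I$, so $f\ge1$. Evaluating the losses at the midpoint of the coefficient vectors gives $f\le1+\omega$.

The terms outside the large parentheses form a sum of two squared distances. Applying Cauchy–Schwarz to the $8j+2$ terms inside gives the displayed lower bound. For the upper bounds, take $z_i=u$ for $i<8j$ and $z_{8j}=\bar u$. At this point an inactive dataset has loss $\|z\|^2=8j+1$. ∎

Put $V_{\rm hi}=f(1/4)$ and $V_{\rm lo}=f(1-\frac1{2\kappa})$. These correspond to $\|u-\bar u\|^2=3/2$ and $\|u-\bar u\|^2=1/\kappa$, so
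$$1\le V_{\rm lo}<V_{\rm hi}<1+\omega,\qquad V_{\rm hi}\ge\frac{\omega}{6j},\qquad V_{\rm lo}\le17j.\tag{5}$$

Two datasets of the same type have mismatch at least $(1+\omega)(1-\langle x_a,x_{a'}\rangle)$, from the layer that carries their coefficients. We choose the $x_a$ so that this is at least $V_{\rm hi}$ for all $a\ne a'$. By (3) and (5), independent uniform vectors have this property with positive probability when $N\le e^{cp}$ and $c$ is small.

#### B.2.2 Planting a Tuple

Under the null law $\mathbb P_0$, all source and seed matrices are independent and Haar distributed. Given the seeds, $u$ and $\bar u$ are then independent and uniform on the sphere.

Let $\tau=4\sqrt\kappa$. A *noisy copy* of $u$ is $Y=\tau\sqrt q\,u+Z$ with independent $Z\sim N(0,I_q)$. Let $\nu$ be its law for uniform $u$. Let $\ell(u,\cdot)$ be its density with respect to $\nu$ for fixed $u$. The average of $\ell(u,y)$ over uniform $u$ is $1$. Define
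$$\rho(u,\bar u)=\int\ell(u,y)\,\ell(\bar u,y)\,\nu(dy).$$

A *tuple* $\mathbf a=(a_1,\dots,a_h)$ selects one dataset of each type. To *plant* it, multiply the null density by $\rho(u,\bar u)$ in each of the $\binom h2$ blocks, using the two active members of the tuple. Denote the resulting probability law by $\mathbb P_{\mathbf a}$. Disjoint tuples can be planted independently.

**Lemma 3.** *Plant any collection of disjoint tuples among $K$ datasets. With probability at least $1-2K^2e^{-q/64}$, every pair not contained in a planted tuple has $V\ge V_{\rm hi}$, and every planted tuple has $V\le5h^3j$. If $h=2$, every planted pair has $V\le V_{\rm lo}$ on the same event.*

*Proof.* Integrating out the partners' sources shows that each dataset still has a Haar marginal. Two datasets of different types that are not planted together therefore have independent uniform $u,\bar u$. By (3), $\langle u,\bar u\rangle\le1/4$ except with probability $\sqrt2e^{-q/64}$. Pairs of the same type were treated above.

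For a planted block, adjoin a variable $y$ with joint density $\ell(u,y)\ell(\bar u,y)$. Both $y-\tau\sqrt q\,u$ and $y-\tau\sqrt q\,\bar u$ are standard Gaussian. Except with probability $2e^{-q/2}$, both have norm at most $2\sqrt q$, and then $\|u-\bar u\|^2\le1/\kappa$. Mismatch adds over blocks, so Lemma 2 gives $V\le\binom h2h(8j+1)\le5h^3j$, and $V\le V_{\rm lo}$ when $h=2$. A union bound over pairs finishes the proof. ∎

### B.3 Partly Revealed Rotations

In this subsection, put
$$N_*=\min\{N,q\},\qquad\delta=c_0\,q^{-1/j},\qquad s=\delta^2N_*\,q .$$
The constant $c_0>0$ is fixed in Lemma 8. We take $q$ sufficiently large in terms of all constants. Since $j\ge3$, we have $s\to\infty$ and $q\log q=o(\delta^2q^2)$.

#### B.3.1 Scattering

For a random $A\in O(q)$ and a subspace $U$, let $D(U)$ be the relative entropy of the law of the restriction $A|_U$ with respect to its law under Haar measure. It increases with $U$ and is at most the relative entropy of $A$.

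**Lemma 4.** *Let $\dim U\le q/2$, let $z$ be a unit vector, and put $z^\perp=z-P_Uz$. Let $F$ be a subspace of dimension at most $d$, which may depend on $A|_U$. Then*
$$\mathbb E\|P_FAz^\perp\|^2\le\frac8q\big(D(U+\mathbb Rz)-D(U)+d\big).$$

*Proof.* Under Haar measure and given $A|_U$, the vector $Az^\perp$ is uniform on a sphere of radius at most $1$ in a space of dimension at least $q/2$. By (3), the conditional mean of $\exp(q\|P_FAz^\perp\|^2/8)$ is at most $e^d$.

Apply the entropy inequality $\mathbb E_\mu X\le\mathrm{KL}(\mu\|\mu_0)+\log\mathbb E_{\mu_0}e^X$ to the conditional laws of $Az^\perp$. By the chain rule, their average relative entropy is $D(U+\mathbb Rz)-D(U)$. ∎

We now choose the public rotations.

**Lemma 5.** *There are $R_1,\dots,R_N\in O(q)$ such that all subspaces $F,W$ of dimension at most $\delta N_*$ satisfy*
$$\frac1N\sum_a\|P_FR_aP_W\|^2\le640\,\delta .$$

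*Proof.* Let $d=\lfloor\delta N_*\rfloor$. We may assume $d\ge1$. Draw the $R_a$ independently from Haar measure. For $X,Y\in\mathbb R^{q\times d}$ of norm at most $1$, put
$$\Phi(X,Y)^2=\sum_a\|Y^\top R_aX\|^2 .$$
The norm $\|Y^\top R_aX\|$ is at most twice the maximum of the corresponding bilinear form over two $1/4$-nets of the unit sphere of $\mathbb R^d$, each of size at most $9^d$. Thus (3) gives
$$\mathbb E\exp\big(q\|Y^\top R_aX\|^2/16\big)\le81^d\sqrt2\le e^{5d}.$$
By independence and Markov's inequality, $\Phi(X,Y)^2\le80d(N+q)/q$ except with probability $e^{-5dq}$.

The operator-norm unit ball has a $1/4$-net of size at most $9^{dq}$. With positive probability, the bound holds for all pairs from this net. Since $\Phi$ is a seminorm in each argument, its supremum is at most twice its maximum on the net. Hence $\Phi^2/N\le320d(1/q+1/N)\le640\delta$ everywhere. ∎

For a random $T\in O(q)$, define
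$$\operatorname{sc}(T)=\max\big\{\mathbb E\|P_FTz\|^2:\ \|z\|=1,\ \dim F\le2\delta q\big\}.$$
A small value means that $T$ scatters every direction out of every small subspace. In the next lemma, the entropy is divided by $N_*$. This is how the number of partners enters the lower bound.

**Lemma 6.** *If the law of $(B,B')\in O(q)^2$ has relative entropy $D$ with respect to Haar measure, then*
$$\frac1N\sum_a\operatorname{sc}(B'R_aB)\le3000\,\delta+\frac{32D}{\delta N_*q}.$$

*Proof.* Let $(z_a,F_a)$ attain the maximum for index $a$. Put $d=\lceil\delta N_*\rceil$. Draw $a_1,\dots,a_d$ uniformly from $[N]$, independently of each other and of $(B,B')$. Define
$$v_i=R_{a_i}Bz_{a_i},\qquad U_i=\operatorname{span}(z_{a_1},\dots,z_{a_i}),\qquad W_i=\operatorname{span}(v_1,\dots,v_i).$$
Let $\Delta_i$ be the expected increment of relative entropy for $B$ from $U_{i-1}$ to $U_i$. Let $\Delta_i'$ be the expected increment from $W_{i-1}$ to $W_i$ for the conditional law of $B'$ given $B$. The chain rule gives $\sum_i(\Delta_i+\Delta_i')\le D$.

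Split $z_{a_i}$ into its projection onto $U_{i-1}$ and the remainder $z^\perp$. Then
$$\|P_{W_{i-1}}v_i\|\le\|P_{W_{i-1}}R_{a_i}P_{BU_{i-1}}\|+\|P_{R_{a_i}^\top W_{i-1}}Bz^\perp\| .$$
The subspaces $W_{i-1}$ and $BU_{i-1}$ have dimension at most $d-1\le\delta N_*$ and are independent of $a_i$. So Lemma 5 applies to the first term. Given the indices, $R_{a_i}^\top W_{i-1}$ is determined by $B|_{U_{i-1}}$, so Lemma 4 applies to the second. Together,
$$\mathbb E\|P_{W_{i-1}}v_i\|^2\le1296\,\delta+16\Delta_i/q .$$

Next condition on $B$ and the indices. Split $v_i$ along $W_{i-1}$ and apply Lemma 4 to $B'$. This gives
$$\mathbb E\|P_{F_{a_i}}B'v_i\|^2\le2\,\mathbb E\|P_{W_{i-1}}v_i\|^2+16\Delta_i'/q+32\delta .$$
For every $i$, the left side equals the average in the statement. Averaging over $i\le d$ proves the lemma. ∎

#### B.3.2 Contraction

For a smooth $\varphi:\mathbb R^q\to\mathbb R$, let $\operatorname{Lip}(\varphi)$ be the maximum of $\langle\nabla\varphi(u),z\rangle$ over orthonormal pairs $(u,z)$. This is its Lipschitz constant on the unit sphere in the geodesic metric.

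**Lemma 7.** *Let $(T,\varphi)$ be a random orthogonal matrix and a random smooth function, arbitrarily dependent. Suppose that $\operatorname{sc}(T)\le\eta$, and that the gradient and Hessian of $\varphi$ have norm at most $q^2$ everywhere. For fixed $A\in O(q)$, put $\varphi_A(u)=\mathbb E\,\varphi(ATu)$. Outside a set of matrices $A$ of Haar measure at most $e^{-2\delta^2q^2}$,*
$$\operatorname{Lip}(\varphi_A)^2\le128(\eta+\delta)\,\mathbb E\operatorname{Lip}(\varphi)^2+1/q .$$

*Proof.* Fix an orthonormal pair $(u_0,z_0)$ and put $(v,z)=(Tu_0,Tz_0)$. Let $g$ be the tangential part of $\nabla\varphi$ on the sphere. Since $Az\perp Av$,
$$X(A):=\langle\nabla\varphi_A(u_0),z_0\rangle=\mathbb E_{T,\varphi}\langle g(Av),Az\rangle .$$

Let $A$ have any law of relative entropy at most $3\delta^2q^2$. Independently of $A$, draw $d=\lceil\delta q\rceil$ independent copies of $(v,z,\varphi)$. Let $U_i$ be the span of the first $i$ pairs of vectors. The entropy increments sum to at most $3\delta^2q^2$, so some $i\le d$ satisfies
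$$\mathbb E[D(U_i)-D(U_{i-1})]\le3\delta q .$$
Use the $i$th copy as $(v,z,\varphi)$, and put $U=U_{i-1}$ and $U'=U+\mathbb Rv$.

We claim that
$$\|P_{U'}z\|^2\le2\|P_Uz\|^2+2\|P_Uv\|^2 .$$
This is immediate if $\|P_Uv\|^2\ge1/2$. Otherwise, $z\perp v$ gives
$$\|P_{U'}z\|^2=\|P_Uz\|^2+\frac{\langle P_Uz,P_Uv\rangle^2}{1-\|P_Uv\|^2}\le2\|P_Uz\|^2 .$$
The subspace $U$ is independent of $(v,z)$ and has dimension at most $2\delta q$. Hence $\mathbb E\|P_{U'}z\|^2\le4\eta$.

Given all the copies, $F=\mathbb R\,g(Av)$ is determined by $A|_{U'}$. Put $z^\perp=z-P_{U'}z$. Lemma 4, together with $D(U')\ge D(U)$, gives
$$\mathbb E\|P_FAz^\perp\|^2\le8(3\delta q+1)/q\le32\delta .$$
Since $|\langle g(Av),Az\rangle|\le\operatorname{Lip}(\varphi)\big(\|P_{U'}z\|+\|P_FAz^\perp\|\big)$, Cauchy–Schwarz yields
$$\mathbb EX(A)\le\zeta:=\big((8\eta+64\delta)\,\mathbb E\operatorname{Lip}(\varphi)^2\big)^{1/2}.$$

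It follows that $\{A:X(A)>\zeta\}$ has Haar measure less than $e^{-3\delta^2q^2}$. Otherwise, Haar measure conditioned on this set would contradict the last display.

Finally, take a union bound over a $q^{-4}$-net of orthonormal pairs. Its size is $e^{O(q\log q)}\le e^{\delta^2q^2}$. Outside the exceptional set, the derivative bounds give $\operatorname{Lip}(\varphi_A)\le\zeta+2q^{-2}$. Squaring proves the lemma. ∎

#### B.3.3 Extraction

**Lemma 8.** *For every $\gamma'\in(0,1)$ there is $c_0>0$, depending only on $\gamma',j,\kappa$, such that the following holds for large $q$. Let $B$ be a random seed of relative entropy at most $s$. There are numbers $e_1,\dots,e_N\ge0$, depending only on the law of $B$ and with average at most $\gamma'$, with the following property.*

*For any index $a$, let $A$ be any source that is independent of $B$ and has density at most $e^s$ with respect to Haar measure. Let $Y$ be a noisy copy of*
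$$u=A_jT_j\cdots A_1T_1x_a,\qquad T_i=B_i'R_aB_i .$$
*Then $\mathbb E_B\,\mathrm{TV}\big(\operatorname{Law}(Y\mid B),\nu\big)\le e_a$.*

*Proof.* Let $\mathcal B_i=(B_1,B_1',\dots,B_i,B_i')$. Let $\xi_{a,i}$ be the value of $\operatorname{sc}(T_i)$ under the conditional law given $\mathcal B_{i-1}$. Lemma 6 and the chain rule give
$$\frac1N\sum_a\sum_{i\le j}\mathbb E\,\xi_{a,i}\le3000j\delta+32\delta\le4000j\delta .$$
Put $\eta=8000j\delta/\gamma'$ and
$$e_a=\mathbb P\big(\max_i\xi_{a,i}>\eta\big)+\gamma'/2 .$$
By Markov's inequality, the average of the $e_a$ is at most $\gamma'$.

Fix $a$ and the law of $A$. Call $B$ *regular* if $\max_i\xi_{a,i}\le\eta$. For regular $B$, let $\Omega_B$ be the set where the density of $\operatorname{Law}(Y\mid B)$ with respect to $\nu$ exceeds $1$, and put
$$\varphi_j(v)=\mathbb P_Z\big(\tau\sqrt q\,v+Z\in\Omega_B\big)-\nu(\Omega_B).$$
For other $B$, put $\varphi_j=0$. This function depends on $B$ but not on the realized $A$, and it has mean zero on the sphere. Differentiating the Gaussian density bounds its gradient by $\tau\sqrt q$ and its Hessian by $2\tau^2q$.

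Define backwards
$$\varphi_{i-1}(v)=\mathbb E\big[\varphi_i(A_iT_iv)\,\big|\,\mathcal B_{i-1},A\big].$$
Since $A$ and $B$ are independent, the function $\varphi_i$ depends only on $\mathcal B_i$ and $A_{i+1},\dots,A_j$. Each $\varphi_i$ has mean zero on the sphere and obeys the same derivative bounds.

Fix $\mathcal B_{i-1}$. If $\xi_{a,i}>\eta$, then $\varphi_{i-1}=0$. Otherwise, Lemma 7 applies to $A_i$ for every value of $A_{i+1},\dots,A_j$. By Fubini's theorem, the exceptional sources have Haar measure at most $e^{-2\delta^2q^2}$. Since $s\le\delta^2q^2$, their probability under the law of $A$ is at most $e^{-\delta^2q^2}$. On them we use $\operatorname{Lip}(\varphi_{i-1})^2\le\tau^2q$. Therefore
$$\mathbb E\operatorname{Lip}(\varphi_{i-1})^2\le C\delta\,\mathbb E\operatorname{Lip}(\varphi_i)^2+2/q,\qquad C=128\,(1+8000j/\gamma').$$
For large $q$ we have $C\delta\le1$, and iteration gives
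$$\mathbb E\operatorname{Lip}(\varphi_0)^2\le(C\delta)^j\tau^2q+2j/q=(Cc_0)^j\tau^2+2j/q .$$

Because $\varphi_0$ has mean zero on the sphere, $|\varphi_0(x_a)|\le\pi\operatorname{Lip}(\varphi_0)$. Thus $\mathbb E\varphi_0(x_a)\le\gamma'/2$ for small $c_0$ and large $q$. On the other hand,
$$\mathbb E\varphi_0(x_a)=\mathbb E\varphi_j(u)=\mathbb E\big[\mathrm{TV}(\operatorname{Law}(Y\mid B),\nu)\,\mathbf 1_{\{B\text{ regular}\}}\big].$$
Adding the probability that $B$ is not regular proves the lemma. ∎

### B.4 Hiding a Planted Tuple

**Proposition 2.** *For every $\gamma\in(0,1)$ there is $c_1>0$, depending only on $\gamma,h,j,\kappa$, such that the following holds for large $q$ and suitable $R_1,\dots,R_N$. Let $J_1,\dots,J_h\subseteq[N]$ each have size at least $\gamma N$. Consider a deterministic protocol in which each dataset $(t,a)$ with $a\in J_t$ holds its matrices. Let $\Pi$ be the final board, and suppose the cost satisfies $L\le c_1NN_*q^{1-2/j}$. Then, for $\mathbf a$ uniform on $J_1\times\dots\times J_h$,*
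$$\mathbb E_{\mathbf a}\,\mathrm{TV}\big(\mathbb P_{\mathbf a}(\Pi\in\cdot),\,\mathbb P_0(\Pi\in\cdot)\big)\le\gamma .$$

*Proof.* Use Lemma 8 with $\gamma'=\gamma^2/(3h^2)$, and take the $R_a$ from Lemma 5. Put $c_1=\gamma^2c_0^2/6$, so that $L\le\gamma^2sN/6$. Let $r_{\mathbf a}(\Pi)=\mathbb P_{\mathbf a}(\Pi)/\mathbb P_0(\Pi)$. The total variation distance equals $\mathbb E_0(1-r_{\mathbf a}(\Pi))_+$, so we need lower bounds on $r_{\mathbf a}$.

*Step 1: most datasets reveal little.* The inputs that produce a given board form a product set $\prod_k\mathcal X_k$. Write $\mu$ for Haar measure, and call dataset $k$ *heavy* if $\mu(\mathcal X_k)<e^{-s/2}$. The entropy of the board is
$$\mathbb E_0\sum_k\log\frac1{\mu(\mathcal X_k)}\le L .$$
The expected number of heavy datasets is thus at most $2L/s$. An independent uniform tuple contains one with probability at most $2L/(s\gamma N)\le\gamma/3$.

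*Step 2: the likelihood ratio factors.* Fix a board and a tuple with no heavy member. Until the end of Step 3, expectations are under $\mathbb P_0$ given this board. The members are independent, each with Haar measure restricted to its set $\mathcal X_k$.

Let $u_{tt'}$ be the vector (4) of member $t$ in block $\{t,t'\}$. Let $Y_{tt'}$ be noisy copies formed with independent noise. Then
$$r_{\mathbf a}(\Pi)=\mathbb E\prod_{t<t'}\rho(u_{tt'},u_{t't}).$$
Condition on the collection $\mathbf B$ of all seeds of all members. The vectors $(u_{tt'})_{t'\ne t}$ now depend only on the sources of member $t$, so they are independent across $t$.

Let $\alpha_t$ be the conditional density of $(Y_{tt'})_{t'\ne t}$ with respect to $\nu^{\otimes(h-1)}$. Use one integration variable $y_{tt'}=y_{t't}$ for each block. The definition of $\rho$ gives
$$r_{\mathbf a}(\Pi)=\mathbb E_{\mathbf B}\int\prod_t\alpha_t\big((y_{tt'})_{t'\ne t}\big)\prod_{t<t'}\nu(dy_{tt'}).$$
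For nonnegative numbers, $1-\prod_t\alpha_t\le\sum_t(1-\alpha_t)_+$. Hence
$$1-r_{\mathbf a}(\Pi)\le\sum_t\mathbb E\,\mathrm{TV}\Big(\operatorname{Law}\big((Y_{tt'})_{t'\ne t}\mid\mathbf B\big),\ \nu^{\otimes(h-1)}\Big).$$

Let $\mathcal R_{tt'}$ denote all matrices of member $t$ except its source in block $\{t,t'\}$. Given $\mathbf B$ and $\mathcal R_{tt'}$, the other noisy copies of member $t$ are independent of $Y_{tt'}$. Replacing the copies one at a time and using convexity of total variation, we obtain
$$1-r_{\mathbf a}(\Pi)\le\sum_{t\ne t'}\mathbb E\,\mathrm{TV}\big(\operatorname{Law}(Y_{tt'}\mid\mathbf B,\mathcal R_{tt'}),\ \nu\big).\tag{6}$$

*Step 3: each term is small.* Given $\mathcal R_{tt'}$, the remaining source is Haar distributed on a section of the input set of member $t$. That set has measure at least $e^{-s/2}$. The section therefore has measure at least $e^{-s}$, except with probability $e^{-s/2}$.

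The seed of member $t'$ in this block is independent of all matrices of member $t$, and its density is at most $e^{s/2}$. The conditional law in (6) depends only on this seed, the section and the index $a_t$. By Lemma 8, the term for $(t,t')$ is at most $e^{-s/2}+e_{a_t}$. Here the numbers $e_a$ are those of the seed law of $(t',a_{t'})$, which does not depend on $a_t$. Their average over $a_t\in J_t$ is at most $\gamma'/\gamma$.

Combining the three steps,
$$\mathbb E_{\mathbf a}\mathbb E_0(1-r_{\mathbf a}(\Pi))_+\le\gamma/3+h^2\big(e^{-s/2}+\gamma'/\gamma\big)\le\gamma$$
for large $q$. ∎

A dataset can be generated from its matrices and independent standard Gaussian variables. Fixing these variables and the shared randomness turns any protocol on datasets into a deterministic protocol on matrices. Proposition 2 therefore applies to general protocols after averaging.

### B.5 Proofs of the Main Theorems

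In both proofs, $2\le K\le e^{cp}$ with $c$ small ensures that $q$ is large and that the failure probability in Lemma 3 is as small as needed. Also, $NN_*q^{1-2/j}$ is at least a constant multiple of $K\min\{K,p\}p^{1-2/j}$.

*Proof of Theorem 1.*Ake $h=2$, $N=\lceil K/2\rceil$, $J_1=[N]$, $J_2=[K-N]$ and $\gamma=0.1$. Put $\Gamma=(V_{\rm hi}/V_{\rm lo})^{1/2}$. By (5),
$$\Gamma>1\qquad\text{and}\qquad\Gamma^2\ge\frac{\kappa-1}{204j^2}.$$

Multiply all coefficient vectors by $(\lambda/(\Gamma V_{\rm lo}))^{1/2}\le1$. Assumption 1 holds. By Lemma 3, under $\mathbb P_0$ all pairs are bad with probability at least $0.99$. Under each $\mathbb P_{\mathbf a}$, the planted pair is good with probability at least $0.99$.

A protocol for $\Gamma$-detection thus answers yes with probability at most $0.35$ under $\mathbb P_0$, and with probability at least $0.66$ under each $\mathbb P_{\mathbf a}$. By Proposition 2, its cost exceeds $c_1NN_*q^{1-2/j}$. ∎

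*Proof of Theorem 2.* Let $N=K/h$. Choose $\gamma\le1/(10h)$ sufficiently small in terms of $\theta$, and put $r=\lceil\gamma N\rceil$. For large $K$ we have $r\le2\gamma N$. Plant a uniformly random list of $N-r$ disjoint tuples, and multiply all coefficient vectors by $(\lambda/(10h^3j))^{1/2}$. Assumption 1 holds.

On the event of Lemma 3, each planted tuple has $V\le\lambda/2$. Every pair not contained in a planted tuple has
$$V\ge\frac{\omega\lambda}{60h^3j^2}\ge2h\lambda .$$
Given the instance, apply Lemma 1 with $\eta=\gamma$ to the singletons and the planted tuples.

*The best partition is good.* Joining the planted tuples and leaving the other datasets alone has excess loss at most
$$(1+\gamma)\big(\tfrac32N+rh\big)\lambda\le2N\lambda=2K\lambda/h .$$

*Other groups do not help.* Suppose $|G|\ge2$ and $G$ is not contained in a planted tuple. For each member of $G$, at least $\max\{1,|G|-h\}\ge(|G|-1)/h$ other members are not planted with it. So $G$ contains at least $|G|(|G|-1)/(2h)$ pairs of mismatch at least $2h\lambda$. Every member lies in $|G|-1$ pairs, which gives
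$$\mathcal E(G)\ge V(G)\ge\frac1{|G|-1}\sum_{\{k,l\}\subseteq G}V(\{k,l\})\ge|G|\lambda .\tag{7}$$

*The protocol finds few planted tuples.* Call a tuple *exposed* if two of its members lie in a common cell of $\hat S$ of size at most $h$. Fix one position in the list. Condition on the identities and matrices of the members of all the other planted tuples.

There remain $r+1\ge\gamma N$ datasets of each type, and one uniformly random tuple among them is planted. With the randomness fixed, the messages of the conditioned datasets are determined by the board. Proposition 2 therefore applies to the remaining datasets.

If the tuple were independent of $\hat S$, it would be exposed with probability at most $h^3/(r+1)$. This is at most $\gamma$ for large $K$. Its actual probability of being exposed is thus at most $2\gamma$. By Markov's inequality, with probability at least $1-\sqrt{2\gamma}$, at most $\sqrt{2\gamma}\,N$ planted tuples are exposed.

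Every dataset outside the exposed planted tuples is either a singleton of $\hat S$ or lies in a cell covered by (7). On the intersection of the above events,
$$\mathcal E(\hat S)\ge(1-\gamma)\big(1-\sqrt{2\gamma}\big)K\lambda\ge(1-\theta)K\lambda .$$
For small $\gamma$ and $c$, this intersection has probability at least $1-\theta$ on average over the random instance. Hence some fixed instance has the stated property. ∎
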